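# Bounds on the Size of Networks of High Order Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high order perceptron outputs the sign of a polynomial in its inputs. We ask how many such units, of unrestricted degree, are needed to classify exactly a semialgebraic subset of $\mathbb R^d$, such as a union of cells of an arrangement of hyperplanes. The main result is that a hidden layer of $2^d+(d+2)^4$ units, followed by one high order output unit, always suffices. For $d\ge2$, some sets bounded by axis-parallel hyperplanes require $2^d$ hidden units. The worst-case number of polynomials needed to describe a semialgebraic subset of $\mathbb R^d$ is therefore $(1+o(1))2^d$, whereas the earlier upper bounds known to us are of order $4^d$. With a first order output unit, $(d+1)2^{d+1}$ hidden units suffice. If each unit may read the input and all earlier units, the worst-case size for $d\ge 2$ lies between $d+1$ and $d+1+\lceil\log_2(d+1)\rceil$. The upper bounds are proved over the real numbers and give no control on the degrees of the units that read the input.

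## 1 Introduction

A perceptron cuts its input space along a hyperplane. A *high order perceptron* cuts it along the zero set of a polynomial, and one reason for accepting this more complicated unit is the hope of a smaller network. For binary inputs one unit is enough, because every Boolean function is a polynomial. For real inputs it is not: a single polynomial cannot even isolate a quadrant of the plane.

Mayoraz [10] considered a hidden layer of $n$ ordinary perceptrons on $\mathbb R^d$, followed by a high order output unit. He proved that the output never needs degree more than $d$, however large $n$ is (see also [13]). The dimension of the raw data thus controls the degree. It does not control the size of that network, which needs a hidden unit for each hyperplane bounding the target region.

In this work the hidden units are of high order as well, and we determine how the dimension controls the size. The target may be any semialgebraic set, and the degrees are unrestricted. Our main result is that the number of hidden units needed in the worst case is
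$$2^d+O(d^4).$$
This is also the answer to a question of real algebraic geometry: how many polynomials does it take to describe an arbitrary semialgebraic subset of $\mathbb R^d$ by their signs? The upper bound holds for data on any $d$-dimensional real algebraic set, whatever the dimension of the surrounding space.

The network works like a memory. After resolution of singularities, the target is locally a Boolean function of $d$ signs. A polynomial number of units compute an address, and each of the other units stores one entry of the local truth table. The difficulty is that the entries may be permuted when one travels along a closed path, so they cannot be assigned to units once and for all. We sort them by a generic continuous score, and show that the result of the sorting can be passed to the output unit in few bits.

The same tools apply to two other architectures. A first order output unit costs at most a further factor $O(d)$. Letting each unit read the earlier ones as well as the input reduces the whole network to $d+O(\log d)$ units.

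## 2 Definitions and Notations

Put $\operatorname{sg}t=+1$ if $t\ge0$ and $\operatorname{sg}t=-1$ otherwise. The three-valued sign is written $\operatorname{sign}t$. We use the terminology of [4] for real algebraic sets. A *dichotomy* of a real algebraic set $V\subseteq\mathbb R^N$ is a map $f:V\to\{-1,+1\}$ whose two fibres are semialgebraic.

A *layered network of width $w$* consists of polynomials $p_1,\dots,p_w$ and a Boolean *output function* $F$. It computes
$$x\mapsto F(\operatorname{sg}p_1(x),\dots,\operatorname{sg}p_w(x)).$$
Through its spectral representation, $F$ is itself a high order perceptron. Its degree is at most $k$ if it can be evaluated by reading at most $k$ of its arguments adaptively. A network computes $f$ *generically* if it does so outside an algebraic subset of dimension less than $\dim V$.

A *cascade of size $m$* consists of units $y_k=\operatorname{sg}p_k(x,y_1,\dots,y_{k-1})$, $k=1,\dots,m$, and its output is $y_m$. Substituting all possible values for the earlier units turns it into a layered network of width at most $2^m-1$. A decision tree of depth $m$ with polynomial sign tests, in which the last test on each branch gives the answer, is simulated by a cascade of size $m$. To see this, prolong the short branches by constant tests that repeat the answer, and interpolate the tests of each level in the variables $y$.

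We need three standard facts.

**(A) Normal crossings.** *Let $f$ be a dichotomy of $V$, with $\dim V=e\ge1$. There are an algebraic set $Z\subset V$ of dimension less than $e$, a compact nonsingular real algebraic set $M$ of pure dimension $e$, and nonsingular hypersurfaces $D_1,\dots,D_e$ of $M$ with normal crossings, with the following properties. The set $V\setminus Z$ is biregularly isomorphic to $M\setminus D$, where $D=\bigcup_jD_j$, and $f$ is locally constant on it.* The $D_j$ may be empty or disconnected.

Indeed, let $Z$ contain the singular points, the components of lower dimension, and the points where $f$ is not locally constant. By Hironaka's theorem [8], $V\setminus Z$ is the real part of the complement of a simple normal crossing divisor in a smooth projective variety. Real projective varieties are affine [4, §3.4]. To group the components of the divisor into $e$ smooth hypersurfaces, perform the barycentric subdivision: blow up the strata of dimension $0$, then the strict transforms of those of dimension $1$, and so on up to dimension $e-2$. For $j<e$, let $D_j$ be the strict transform of the exceptional divisor of the $j$-th step. Let $D_e$ be that of the original divisor.

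We identify $V\setminus Z$ with $M\setminus D$. On this set, a polynomial on $M$ is a quotient $a/b$ of polynomials on $V$ with $b$ nowhere zero, so it has the sign of $ab$. It is therefore enough to build networks on $M\setminus D$.

**(B) Coloured covers** (see [11]). *For every open cover of $M$ there are continuous functions $t_0,\dots,t_e\ge0$ with sum $1$ such that the support of each $t_i$ is a finite disjoint union of compact sets, called pieces, each contained in a member of the cover.*

One takes a fine triangulation, and supports $t_i$ in the union of the open stars, in the barycentric subdivision, of the barycentres of the $i$-simplices. By Weierstrass' theorem there are polynomials $\rho_i$ approximating $t_i-\frac1{2e+2}$ on $M$ with error less than $\frac1{2e+2}$. They satisfy
$$\sum_i\rho_i>0\ \text{ on }M,\qquad \rho_i(x)\ge0\ \Rightarrow\ t_i(x)>0. \tag{1}$$
We call them *detectors* for the $t_i$.

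**(C) Sign vectors.** *On $\mathbb R^n$, $m$ linear forms realize at most $\sum_{k\le n}2^k\binom mk\le(2m+1)^n$ three-valued sign vectors.* This follows by the usual induction on $m$.

A *box* at $z\in M$ is an open neighbourhood $B$ of $z$, together with polynomials $u_1,\dots,u_e$, such that:

- $u_j$ vanishes on $D_j$, and every polynomial vanishing on $D_j$ is, on $B$, the product of $u_j$ and a continuous function;
- if $z\notin D_j$, then $u_j$ has no zero in $B$;
- the other $u_j$ are part of a smooth coordinate system mapping $B$ onto an open cube, and $z$ to its centre.

Every point has arbitrarily small boxes. Where two boxes overlap, the quotient of their $j$-th polynomials extends to a continuous function without zeros. If $z$ lies on exactly $k$ of the $D_j$, then $B\setminus D$ consists of $2^k$ *orthants*, and $f$ is constant on each of them. The finitely many points with $k=e$ are the *vertices*.

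> **Lemma 2.1** Let $P_1,\dots,P_m$ be polynomials and $W=\sum_k|P_k|$. Let $A\subseteq M$ and $\varepsilon:A\to\{-1,+1\}$. Suppose that for every $z\in M$, some real linear combination $P$ of the $P_k$ satisfies $\varepsilon P\ge W$ at all points of $A$ near $z$. Then some polynomial $Q$ satisfies $\varepsilon Q\ge W/2$ on $A$.

**Proof:** A partition of unity gives continuous functions $\gamma_k$ on $M$ with $\varepsilon\sum_k\gamma_kP_k\ge W$ on $A$. Replace each $\gamma_k$ by a polynomial within $1/2$ of it. △

We now define addresses. Apply (B) to a cover by boxes, and put $\Omega_i=\{t_i>0\}$. For each piece of the support of $t_i$, fix a box containing it. There are polynomials $U_{ij}$ that have, on each of these pieces minus $D$, the strict sign of the $j$-th polynomial of the chosen box. This follows from Lemma 2.1, applied to the list of these $j$-th polynomials, since near a point of a piece all of them are bounded multiples of the one chosen for that piece.

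Let $G$ be the group $\{-1,+1\}^e$ modulo a simultaneous change of all signs, and let $q=|G|=2^{e-1}$. For $x\in\Omega_i\setminus D$, put
$$b_i(x)=(\operatorname{sg}U_{i1}(x),\dots,\operatorname{sg}U_{ie}(x)),$$
and let the *address* $a_i(x)$ be the class of $b_i(x)$ in $G$.

If $B\subseteq\Omega_i$ is a box at $z$, then $b_i$ is constant on each orthant of $B$ and distinguishes the orthants. If $z\notin D_j$, the $j$-th coordinate of $b_i$ is the same on all of them. Hence
$$\text{distinct orthants of }B\text{ share an address only if }z\text{ is a vertex and they are opposite.}\tag{2}$$

The product $a_ia_k$ extends to a locally constant map $\tau_{ik}:\Omega_i\cap\Omega_k\to G$. A *sheet over $x\in M$* is a family $s=(s_i)$ of elements of $G$, indexed by the $i$ with $x\in\Omega_i$, such that $s_i=\tau_{ik}(x)s_k$ for all $i,k$. There are $q$ sheets over each point. They form a covering space $\widetilde M$ of $M$, which over $\Omega_i$ is identified with $\Omega_i\times G$ by $s\mapsto s_i$. A point $x\notin D$ has a distinguished sheet $\sigma(x)=(a_i(x))_i$.

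> **Lemma 2.2** Let $T\subseteq\widetilde M$ be a compact set containing at most one sheet over each point. There is a polynomial $Q$ such that $f(x)Q(x)>0$ for all $x\in M\setminus D$ with $\sigma(x)\in T$.

**Proof:** Let $A$ be the set of these $x$. Let $S$ be the intersection of the closures of $A\cap\{f=+1\}$ and $A\cap\{f=-1\}$.

Take $z\in M$ and a box $B\subseteq\Omega_i$ at $z$. Since $T$ is closed and has at most one sheet over $z$, the address $a_i$ is constant on $A$ near $z$. By (2), near $z$ the set $A$ lies in one orthant or, if $z$ is a vertex, in two opposite orthants. So $S$ consists of vertices. Moreover, for $v\in S$ we can change the signs of the polynomials $u_{v1},\dots,u_{ve}$ of a box at $v$ so that all of them have the sign $f$ on $A$ near $v$.

Apply Lemma 2.1, with $\varepsilon=f$, to the list formed by all the $u_{vj}$ and by $\pi=\prod_{v\in S}\|x-v\|^2$. Near a point $z\notin S$, the function $f$ is constant on $A$ and $\pi(z)>0$, so a multiple of $\pi$ satisfies the hypothesis.

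At $v\in S$ every polynomial of the list vanishes, because $v$ lies on every $D_j$. Thus $W=O(\|x-v\|)$. The $u_{vj}$ are coordinates at $v$, so on $A$ near $v$ we have
$$f\sum_ju_{vj}=\sum_j|u_{vj}|\ge c\,\|x-v\|$$
with $c>0$. A multiple of $\sum_ju_{vj}$ therefore satisfies the hypothesis. Finally, $W\ge\pi>0$ on $A$. △

## 3 Main results

Bröcker [6] and Scheiderer [12] proved that a finite intersection of strict polynomial inequalities in $\mathbb R^d$ can be written with $d$ such inequalities. For arbitrary semialgebraic sets, it is known from the work of Bröcker and Marshall that the number of polynomials needed is also bounded in terms of $d$; see [2] and [9], where a describing family is called a *separating family*. Their upper bounds come from the theory of quadratic forms and are of order $4^d$. We know of no better published ones. Bonnard [5] studies the related number of terms in a sum of signs of polynomials.

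Exponential lower bounds go back to Marshall [9]. Theorem 3.2 is an elementary count of the same kind, and we do not claim its idea as new. The use of normal crossings in separation problems appears in [1], and Lemma 2.2 is close to [3, Proposition 2.9]. The main novelty is the following upper bound.

> **Theorem 3.1** Let $f$ be a dichotomy of a real algebraic set $V$ of dimension $d\ge1$.
>
> (i) A layered network of width at most $2^{d-1}+3(d+1)^3$ computes $f$ generically.
>
> (ii) A layered network of width at most $2^d+(d+2)^4$ computes $f$ at every point of $V$. Its output function depends only on $d$ and has degree at most $3d^2+7d$.

**Proof:** In Steps 1 to 3 we write $e$ for the dimension and use the notation of Section 2.

*Step 1: ranking the sheets.* Fix real numbers $\eta_i(g)$, for $0\le i\le e$ and $g\in G$, that are algebraically independent over $\mathbb Q$. The *score* of a sheet $s$ over $x$ is
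$$h(s)=\sum_{i:\,x\in\Omega_i}t_i(x)\,\eta_i(s_i).$$
This is a continuous function on $\widetilde M$, since $t_i$ vanishes on the boundary of $\Omega_i$.

A sheet is *tied* if another sheet over the same point has the same score. The *rank* of a sheet is the number of sheets over the same point whose score is at most its own. Distinct untied sheets over a point have distinct ranks in $\{1,\dots,q\}$. By continuity, an untied sheet remains untied, with the same rank, over all nearby points.

We claim that at most $2e$ sheets are tied over any point $x$. Suppose not, and join two tied sheets by an edge when their scores are equal. This graph has at least $2e+1$ nodes and no isolated node, so it contains a forest with $e+1$ edges. Let $I=\{i:x\in\Omega_i\}$, and choose $|I|\le e+1$ of these edges. Consider the square matrix with a row for each chosen edge $\{s,s'\}$, a column for each $i\in I$, and entries
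$$\eta_i(s_i)-\eta_i(s'_i).$$
It annihilates the nonzero vector $(t_i(x))_{i\in I}$.

However, each map $s\mapsto s_i$ is injective, and the edges of a forest give linearly independent differences. Different columns involve different numbers $\eta$. So the entries are linearly independent rational linear forms in the $\eta$'s, and hence are algebraically independent. The determinant is therefore nonzero, a contradiction.

*Step 2: short labels.* For each $z\in M$, choose an index $i$ with $z\in\Omega_i$, and identify the sheets over $\Omega_i$ with the elements of $G$. Choose a box $B_z\subseteq\Omega_i$ at $z$ so small that every $g$ untied at $z$ remains untied, with the same rank, throughout $B_z$. The *label* of $z$ consists of:

- the index $i$;
- the weak order on $G$ given by the scores at $z$;
- a table giving, for each $b\in\{-1,+1\}^e$ whose class is tied at $z$, the value of $f$ on the orthant of $B_z$ where $b_i=b$ (or $+1$ if there is no such orthant).

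By Step 1, the table has at most $4e$ entries. The weak order is induced by a function of the form
$$g\mapsto\sum_{k=0}^e t_k\,\eta_k(\tau_kg),\qquad t\in\mathbb R^{e+1},\quad \tau_k\in G,\quad \tau_i=1 .$$
There are $q^e$ choices for the $\tau_k$. For each choice, the order is determined by the signs of $\binom q2$ linear forms in $t$, which by (C) leaves at most $q^{2(e+1)}$ possibilities.

All labels thus belong to a set, depending only on $e$, of cardinality at most
$$(e+1)\,q^{3e+2}\,2^{4e}\le2^L,\qquad L=3e^2+4e-2 .$$
Fix an encoding of this set by strings of $L$ signs.

*Step 3: the network.* Apply (B) to the cover $(B_z)$. We obtain functions $t'_0,\dots,t'_e$ and detectors $\rho'_0,\dots,\rho'_e$. To each piece $C$ of the support of a $t'_k$, attach a point $z(C)$ with $C\subseteq B_{z(C)}$. For fixed $k$ the pieces are disjoint compact sets. By Weierstrass' theorem, there are polynomials $\lambda_{k1},\dots,\lambda_{kL}$ whose signs on each of these pieces $C$ spell the label of $z(C)$.

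Fix $r\in\{1,\dots,q\}$. For each piece $C$ such that some $g\in G$ is untied and of rank $r$ at $z(C)$, consider the subset $C\times\{g\}$ of $\widetilde M$. Here we use the identification chosen for $z(C)$. Let $T_r$ be the union of these finitely many compact sets. Every sheet in $T_r$ is untied and has rank $r$, so $T_r$ contains at most one sheet over each point. Let $Q_r$ be the polynomial given by Lemma 2.2 for $T_r$.

The hidden units are the $\rho'_k$, the $\lambda_{kl}$, the $U_{ij}$ and the $Q_r$. The output function proceeds as follows.

1. It finds the first $k$ with $\rho'_k(x)\ge0$.
2. It reads a label from $\lambda_{k1},\dots,\lambda_{kL}$.
3. With the index $i$ of that label, it reads $b=b_i(x)$ from $U_{i1},\dots,U_{ie}$.
4. If the class of $b$ is tied in the order of the label, it returns the table entry for $b$. Otherwise it returns $\operatorname{sg}Q_r(x)$, where $r$ is the rank of that class in this order.

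On strings that encode no label, its value is fixed arbitrarily.

Let $x\in M\setminus D$. By (1), the index $k$ exists and $x$ lies in a piece $C$ of the support of $t'_k$. The label read is that of $z(C)$, and $x\in B_{z(C)}$. In the tied case, the table entry is the value of $f$ on the orthant containing $x$. In the other case $\sigma(x)\in T_r$, so $\operatorname{sg}Q_r(x)=f(x)$. The output is thus correct.

The width is
$$q+(e+1)(1+L+e)=2^{e-1}+(e+1)(3e^2+5e-1)\le2^{e-1}+3(e+1)^3-1,\tag{3}$$
and at most $(e+1)+L+e+1=3e^2+6e$ units are read. This proves (i).

*Step 4: all points.* Define algebraic sets $V=V_d\supseteq V_{d-1}\supseteq\dots\supseteq V_0$ with $\dim V_e\le e$. If $\dim V_e=e$, let $V_{e-1}$ be the set $Z$ of (A) for the restriction of $f$ to $V_e$. Otherwise let $V_{e-1}=V_e$.

For $e<d$, choose a nonnegative polynomial $\zeta_e$ with zero set $V_e$. The unit $\operatorname{sg}(-\zeta_e)$ tests membership in $V_e$. On $V_e\setminus V_{e-1}$ use the network of Step 3, with arbitrary polynomials if this set is empty. On the finite set $V_0$, use one polynomial interpolating $f$.

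By (3), the total width is at most
$$1+\sum_{e=1}^d\bigl(2^{e-1}+3(e+1)^3\bigr)\le2^d+\tfrac34(d+1)^2(d+2)^2\le2^d+(d+2)^4 .$$
The output function reads at most $d$ membership tests and $3d^2+6d$ further units. Its definition involves only $d$. △

The leading terms in both parts are exact, even for polyhedral dichotomies.

> **Theorem 3.2** For $d\ge2$, there is a dichotomy of $\mathbb R^d$, constant on each face of an arrangement of axis-parallel hyperplanes, with the following property. Every layered network computing it has width at least $2^d$, and every one computing it generically has width at least $2^{d-1}+1$. This remains true if the output function receives the three-valued signs of the hidden polynomials.

**Proof:** Put $n=d-1$, and write points as $(x,y)\in\mathbb R^n\times\mathbb R$. Let $\varphi_1,\dots,\varphi_J$ list all maps $\{-1,0,+1\}^n\to\{-1,+1\}$. Set
$$f(x,y)=\varphi_l(\operatorname{sign}x_1,\dots,\operatorname{sign}x_n)\quad\text{for }l-1<y<l,\ 1\le l\le J,$$
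and $f=+1$ elsewhere.

Suppose that $f=F(\operatorname{sign}p_1,\dots,\operatorname{sign}p_w)$, where we may assume that no $p_i$ is zero. Choose an integer $E$ larger than all the degrees, and give the monomial $x^m$ the weight $\sum_jm_jE^{j-1}$. Distinct monomials occurring in the $p_i$ have distinct weights. Let $c_i(y)x^{m(i)}$ be the nonzero term of least weight in $p_i$.

Let $\mathcal S$ be the set of vectors $s=(s_1,\dots,s_k,0,\dots,0)$ with $0\le k\le n$ and $s_1,\dots,s_k=\pm1$. It has $2^d-1$ elements. Put $x(s)=(s_j\delta^{E^{j-1}})_{j\le n}$. If $y$ is not a root of any $c_i$ and $\delta>0$ is small enough, then
$$\operatorname{sign}p_i(x(s),y)=\operatorname{sign}c_i(y)\cdot s^{m(i)},\tag{4}$$
where $0^0=1$. Indeed, if $s^{m(i)}\ne0$, the term of least weight dominates. If $s^{m(i)}=0$, all monomials of $p_i$ have weight at least $E^k$. Each of them then contains a variable $x_j$ with $j>k$, and both sides vanish.

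Define $\Phi:\{-1,+1\}^w\to\{-1,+1\}^{\mathcal S}$ by
$$\Phi(c)(s)=F(c_1s^{m(1)},\dots,c_ws^{m(w)}).$$
Applying (4) with a suitable $y$ in each interval $(l-1,l)$ shows that $\Phi$ is onto. Hence $w\ge|\mathcal S|$.

Suppose that $w=|\mathcal S|$, so that $\Phi$ is a bijection. For $\gamma\in\{-1,+1\}^n$, put $\gamma\cdot c=(\gamma^{m(i)}c_i)_i$. Then $\Phi(\gamma\cdot c)(s)=\Phi(c)(\gamma s)$. If $\Phi(c)$ is a constant function, injectivity gives $\gamma\cdot c=c$. So $\gamma^{m(i)}=1$ for all $i$ and $\gamma$. Every $\Phi(c)$ is then invariant under all changes of sign, which contradicts surjectivity since $n\ge1$. Thus $w\ge2^d$.

In the generic case, use $\{-1,+1\}^n$ in place of $\mathcal S$. The exceptional set lies in the zero set of a nonzero polynomial $p_0$. Including $p_0$ in the choices of $E$, $y$ and $\delta$, equation (4) shows that the points used avoid this set. The same argument gives $w\ge2^n+1$. △

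The output function of Theorem 3.1 reads very few hidden units, which suggests that cascades are much smaller. Grigoriev [7] showed that the sign vector of a family of polynomials can be found with a number of adaptive polynomial tests logarithmic in the number of realizable sign vectors. For a single dichotomy, the dependence on the family can be removed altogether.

> **Theorem 3.3** Every dichotomy of a real algebraic set of dimension $d\ge1$ is computed at every point by a cascade of size $d+1+\lceil\log_2(d+1)\rceil$. For $d\ge2$, the dichotomy of Theorem 3.2 requires size at least $d+1$.

**Proof:** A cascade of size $m$ gives a layered network of width at most $2^m-1$. The lower bound therefore follows from Theorem 3.2.

For the upper bound we describe a decision tree. With the sets of Step 4, test membership in $V_{d-1},V_{d-2},\dots$ until a test fails. If $x\in V_0$, one more test gives the answer, for a total of $d+1$. Otherwise we have found $e\ge1$ with $x\in V_e\setminus V_{e-1}$, using $d-e+1$ tests.

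Work in the model $M$ of $V_e$, and let $\rho_0,\dots,\rho_e$ be detectors for the functions $t_i$ that define the $\Omega_i$. Their sum is positive. If a sum is positive, so is the sum over one of its two halves. Bisection therefore finds an $i$ with $\rho_i(x)>0$ in $\lceil\log_2(e+1)\rceil$ tests.

Next, the $e-1$ signs of $U_{ij}U_{ie}$, for $j<e$, give the address $g=a_i(x)$. By (1), $\{\rho_i\ge0\}\times\{g\}$ is a compact subset of $\Omega_i\times G$. It contains $\sigma(x)$ and has at most one sheet over each point, so Lemma 2.2 supplies a last test whose result is $f(x)$. The total is $d+1+\lceil\log_2(e+1)\rceil$. △

Finally, we place all the high order in the hidden layer. Theorem 3.2 shows that the next bound is within a factor $2(d+1)$ of optimal.

> **Theorem 3.4** Every dichotomy of a real algebraic set of dimension $d\ge1$ is computed at every point by a layered network of width at most $(d+1)2^{d+1}$ whose output unit is an ordinary perceptron.

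**Proof:** We first work on $M\setminus D$, in dimension $e$. Cover $M$ by finitely many boxes $B_\alpha$, with polynomials $u_{\alpha j}$, and take a subordinate partition of unity $(\theta_\alpha)$. For $K\subseteq\{1,\dots,e\}$, put $u_\alpha^K=\prod_{j\in K}u_{\alpha j}$. On $B_\alpha\setminus D$, the dichotomy is a Boolean function of the signs of the $u_{\alpha j}$. Its spectral representation gives
$$f=\sum_Kc_{\alpha K}\operatorname{sg}u_\alpha^K,\qquad|c_{\alpha K}|\le1 .$$
Hence $f=\sum_K\psi_K$ on $M\setminus D$, where $\psi_K=\sum_\alpha\theta_\alpha c_{\alpha K}\operatorname{sg}u_\alpha^K$.

Each product $\psi_K\operatorname{sg}u_\alpha^K$ extends continuously to $B_\alpha$. So $|\psi_K|$ extends to a continuous function $\mu_K:M\to[0,1]$.

Put $\kappa=2^{-e-3}$. Near a point of $B_\alpha$ where $\mu_K\ge\kappa$, the sign of $\psi_K$ is that of $u_\alpha^K$ or of $-u_\alpha^K$, and every $u_\beta^K$ is a bounded multiple of $u_\alpha^K$. Lemma 2.1 thus gives a polynomial $P_K$ with the sign of $\psi_K$ on $\{\mu_K\ge\kappa\}\setminus D$. Adding a small generic combination of the $u_\alpha^K$ preserves this property and ensures that $P_K$ vanishes identically on no irreducible component of $M$.

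Choose a polynomial $R_K$ with $|R_K|<1$ and $|R_K-\mu_K|<\kappa$ on $M$. After adding a small constant, we may assume that on no irreducible component is $R_K$ identically equal to a multiple of $2^{-e}$.

The first $e+1$ digits of the binary expansion of $t\in(-1,1)$ with digits $\pm1$ are constant between consecutive multiples of $2^{-e}$. They are therefore the strict signs of univariate polynomials $H_1,\dots,H_{e+1}$, and away from these multiples
$$\Bigl|\,t-\sum_{l=1}^{e+1}2^{-l}\operatorname{sg}H_l(t)\Bigr|\le2^{-e-1}.$$
Consequently, outside an algebraic set of dimension less than $e$,
$$\Bigl|\,\psi_K-\sum_{l=1}^{e+1}2^{-l}\operatorname{sg}\bigl(P_K\,H_l(R_K)\bigr)\Bigr|\le3\kappa+2^{-e-1}.$$
Where $\mu_K\ge\kappa$, this holds because $P_K$ has the right sign. Elsewhere it holds because $|\psi_K|<\kappa$ and $|R_K|<2\kappa$. Summing over $K$ gives a linear combination $g_e$ of $(e+1)2^e$ units with $|g_e-f|\le7/8$ outside an algebraic set of lower dimension.

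Build $V_d\supseteq\dots\supseteq V_0$ as in Step 4, now including this exceptional set in $V_{e-1}$, and take $g_e=0$ if $V_{e-1}=V_e$. Then $fg_e\ge1/8$ on $V_e\setminus V_{e-1}$.

Multiply every polynomial occurring in $g_e$ by $\zeta_{e-1}$. This makes $g_e$ constant on $V_{e-1}$ and changes nothing elsewhere. Subtracting a multiple of $1+\operatorname{sg}(-\zeta_{e-1})$ then makes $g_e$ vanish on $V_{e-1}$. Let $g_0$ be one unit equal to $f$ on $V_0$.

At a point of $V_e\setminus V_{e-1}$, or of $V_0$ when $e=0$, all $g_k$ with $k>e$ vanish and $fg_e\ge1/8$. All the $g_k$ are bounded, so $\sum_e\Lambda^eg_e$ has the sign of $f$ everywhere once $\Lambda$ is large. The number of hidden units is at most
$$d+\sum_{e=0}^d(e+1)2^e=d\,2^{d+1}+d+1\le(d+1)2^{d+1}.\qquad\triangle$$

## 4 Simple usage of the results

Consider the go board of [10], a plane divided by 18 horizontal and 18 vertical lines, and colour each face of this arrangement black or white. A first order hidden layer may need a unit for each of the 36 lines. By Theorem 3.4, 24 high order hidden units and an ordinary output perceptron are enough for any colouring. By Theorem 3.3, so is a cascade of 5 units. These numbers stay the same if the board has a million lines, if the lines are replaced by algebraic curves, or if the board is drawn on an algebraic surface in a space of large dimension.

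In the other direction, the dichotomy of Theorem 3.2 for $d=2$ uses only ten lines and fits on the board. Some colouring therefore needs 4 hidden units in any layered network, and 3 units in any cascade.

The gap between the two architectures grows quickly with the dimension. For $d=20$, the worst-case width of a layered network lies between $1\,048\,576$ and $1\,282\,832$, while the worst-case size of a cascade lies between $21$ and $26$. For small $d$ the term $(d+2)^4$ dominates, and the bounds of [2, 9] are better than Theorem 3.1.

The reduction in size is paid for in degree. If a dichotomy changes across $n$ hyperplanes, the product of the nonzero hidden polynomials of a layered network must vanish on all of them, so their degrees sum to at least $n$. Our proofs give no upper bound on these degrees, because they use Weierstrass approximation. For the same reason they do not cover non-Archimedean real closed fields, where the older bounds remain valid. It is open whether $(1+o(1))2^d$ units suffice with degrees bounded only in terms of $d$ and of the number and degrees of the polynomials defining the dichotomy.

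## References

[1] F. Acquistapace, C. Andradas and F. Broglia. Separation of semialgebraic sets. *J. Amer. Math. Soc.*, 12:703–728, 1999.

[2] C. Andradas, L. Bröcker and J. M. Ruiz. *Constructible Sets in Real Geometry*. Springer, 1996.

[3] G. Averkov and L. Bröcker. Minimal polynomial descriptions of polyhedra and special semialgebraic sets. arXiv:1002.0921, 2010.

[4] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] I. Bonnard. Description of algebraically constructible functions. *Adv. Geom.*, 3:145–161, 2003.

[6] L. Bröcker. On basic semialgebraic sets. *Exposition. Math.*, 9:289–334, 1991.

[7] D. Grigoriev. Topological complexity of the range searching. *J. Complexity*, 16:50–53, 2000.

[8] H. Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero, I, II. *Ann. of Math.*, 79:109–326, 1964.

[9] M. Marshall. Separating families for semi-algebraic sets. *Manuscripta Math.*, 80, 1993.

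[10] E. Mayoraz. Bounds on the degree of high order binary perceptrons. RUTCOR Research Report 44-95, Rutgers University, 1995.

[11] P. A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.*, 71:619–622, 1965.

[12] C. Scheiderer. Stability index of real varieties. *Invent. Math.*, 97:467–483, 1989.

[13] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21:255–270, 1987.
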